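# Global Solution of the Empirical Individualized Decision Rule Problem with Gaussian Covariates and Weak Effects: A Sharp Threshold for Stable Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimating an individualized decision rule (IDR) under the covariate-dependent equivalent (CDE) of Qi, Cui, Liu and Pang requires maximizing a discontinuous function. The guarantee for their algorithm concerns stationary points. We determine when the global maximum can be reached by a stable algorithm, meaning one whose output changes little when a small fold of the data is withheld.

We study the unpenalized problem with linear rules and affine allocations, in a balanced randomized trial with $N$ patients and $p$ standard Gaussian covariates, where $1\ll p\ll N$. The outcome follows a linear model with independent errors and a treatment effect of order $\sqrt{p/N}$. We find the limit $\mathsf{OPT}$ of the normalized global maximum, and an explicit number $\mathsf{ALG}$ with two properties: it is reached by one convex program followed by $O(Np\log N)$ operations, and no stable algorithm exceeds it.

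For rules that treat a prescribed fraction of the population between $2.05\%$ and $97.95\%$, the two numbers always agree, so the problem is solved globally to leading order. When either treatment group falls below a critical fraction of about $2.045\%$, they differ exactly when the effect heterogeneity is below an explicit threshold.

**Key words.** Precision medicine, individualized decision rules, discontinuous optimization, global optimality, algorithmic stability, spherical spin glasses

**AMS subject classifications.** 62P10, 90C26, 68Q87, 82B44

## 1. Introduction

Patients respond differently to the same treatment, and an IDR uses their covariates to choose among treatments. A direct way to estimate such a rule is to maximize an empirical measure of its value. Because the recommended treatment jumps at the decision boundary, this is a discontinuous optimization problem. Statistical theory usually concerns its global maximizer, whereas scalable algorithms return something else. We ask whether that discrepancy is necessary on typical data.

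### 1.1. Estimating optimal IDRs: the optimization problem

Maximizing the empirical value of a linear rule is a weighted halfspace classification problem, which is NP-hard even to approximate [9]. Outcome weighted learning replaces it by a convex surrogate [21]. Empirical welfare maximization solves it by integer programming, and has regret of order $\sqrt{p/N}$ [12].

Qi, Cui, Liu and Pang [16] introduced a risk-sensitive criterion, the IDR-CDE, by letting the scalar in the optimized certainty equivalent [1] depend on the covariates. They kept the indicator function, rewrote the problem as a difference-of-convex (dc) program, and proved subsequential convergence to stationary points. This approach has grown into the theory of Heaviside composite optimization; see [13, 22] for recent integer programming methods. To our knowledge, that literature has no polynomial-time guarantee of global optimality in growing dimension.

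### 1.2. Random optimization on the sphere

Minimizing the number of errors of a halfspace on random data was studied with physics methods by Gardner and Derrida [8]. For mean-field spin glasses there is now a rigorous theory. Chen and Sen [4] give the global maximum for spherical models. Algorithms based on orthogonal increments are due to Subag [18], Montanari [14], El Alaoui, Montanari and Sellke [6], and Sellke [17]. They reach the maximum when there is no *overlap gap* [7]. Huang and Sellke [10, 11] proved them optimal among Lipschitz algorithms and, more generally, among algorithms with concentrated overlaps.

The closest work to ours is that of Montanari and Zhou [15], who treat continuous functions of projections of Gaussian data with $N/p$ fixed. They characterize the value of a message passing algorithm, and report concurrent hardness results of Huang, Sellke and Sun for Lipschitz algorithms. In [15] the global maximum is a conjecture, and absence of an overlap gap is a hypothesis.

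### 1.3. Contributions and organization

For the Gaussian weak-effect model of Section 2, we identify both the global value of the empirical IDR-CDE problem and the best value of a stable algorithm. We also decide explicitly when they coincide.

Section 2 defines the two values and derives the threshold. Section 3 proves that the first is the global maximum, by a Gaussian comparison in the spirit of [5]. Section 4 presents an algorithm that reaches the second, adapting the orthogonal increments of [14, 17, 18]. Section 5 proves the matching barrier. It uses orthogonal replicas as in [11, 19], together with a spectral argument that requires neither a Lipschitz bound nor concentration of overlaps.

## 2. The Model and Its Two Limiting Values

### 2.1. Definitions

We observe $N$ independent copies of $(X,A,\mathcal Z)$. Write $P$ for expectation, $P_N$ for the sample average, and $\varphi,\Phi$ for the standard normal density and distribution function. Throughout,
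$$p\to\infty,\qquad \delta\triangleq\sqrt{p/N}\to0 .$$

**(A1)** The covariates $X\sim\mathcal N(0,I_p)$, the treatment $A$, uniform on $\{-1,1\}$, and the error $\varepsilon$ are independent, and
$$\mathcal Z=m(X)+\delta A\,h(X)+\varepsilon,\qquad h(X)=\theta_0+\theta^TX .$$
The function $m$ is affine. The numbers $\theta_0,\|\theta\|$ and the law of $\varepsilon$ are fixed.

**(A2)** The utility $u$ is concave, nondecreasing and Lipschitz, with $\mathbb E\,u(\varepsilon)^4<\infty$. The function $\eta\mapsto\eta+\mathbb E\,u(\varepsilon-\eta)$ has a maximizer $\eta^*$ at which its second derivative exists and is negative. Moreover, $\sigma^2\triangleq\mathbb E\,u(\varepsilon-\eta^*)^2>0$.

Assumption (A1) is the outcome model of the first two experiments in [16], with Gaussian covariates and with the effect scaled to the size of the sampling noise. Assumption (A2) covers conditional value-at-risk with the log-normal and Weibull errors used there. Put $\lambda_0=\theta_0/\sigma$ and $\lambda=\|\theta\|/\sigma$.

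The rules are $d_{\beta,b}(X)=\operatorname{sign}(\beta^TX+b)$, where $\|\beta\|=1$ and $b$ lies in a fixed nonempty closed interval $\mathcal B\subseteq\mathbb R$. Such a rule treats a fraction $\Phi(b)$ of the population. Thus $\mathcal B=\mathbb R$ is the unconstrained problem, and $\mathcal B=\{b\}$ prescribes the treated fraction. For an affine allocation $\alpha$, let
$$M_N(d,\alpha)=P_N\big[\alpha(X)+2\,u(\mathcal Z-\alpha(X))\,\mathbb I(A=d(X))\big].$$
This is the sample version of the second of the three equivalent expressions for the IDR-CDE in [16, Section 2.1]. The program solved in [16] is built on the third and includes sparsity penalties.

Assigning treatment by a coin flip gives $M_N^0(\alpha)=P_N[\alpha(X)+u(\mathcal Z-\alpha(X))]$. The empirical IDR problem is to maximize the normalized gain
$$\mathcal G_N(\beta,b)\triangleq\frac1{\sigma\delta}\Big[\sup_\alpha M_N(d_{\beta,b},\alpha)-\sup_\alpha M_N^0(\alpha)\Big].$$

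A *procedure* is a sequence of measurable maps from the sample and an independent random seed to a feasible pair $(\hat\beta,\hat b)$. Fold $j$ out of $J$ consists of the observations $i$ with $\lfloor N(j-1)/J\rfloor<i\le\lfloor Nj/J\rfloor$.

**Definition 2.1.** A procedure is *stable* if for every $\kappa>0$ there are an integer $J$ and vectors $\hat\beta_{-1},\dots,\hat\beta_{-J}$, where $\hat\beta_{-j}$ is a function of the seed and the observations outside fold $j$, such that
$$\limsup_N\ \mathbb P\Big(\max_{j\le J}\|\hat\beta-\hat\beta_{-j}\|>\kappa\Big)\le\kappa .$$

In particular, it is enough that the fits computed in $J$-fold cross-validation all approach the full fit as $J$ grows. No restriction is placed on running time.

### 2.2. The two values and their properties

Let $\xi_b(q)=\mathbb E[\operatorname{sign}(g+b)\operatorname{sign}(g'+b)]$, where $g,g'$ are standard normal with correlation $q$. By the Hermite expansion, $\xi_b$ is a power series with nonnegative coefficients, and
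$$\xi_b'(q)=\frac{2\,e^{-b^2/(1+q)}}{\pi\sqrt{1-q^2}} .$$
Put $\zeta_b(q)=\lambda^2\xi_b'(0)+\xi_b'(q)$, and note that $\xi_b'(0)=4\varphi(b)^2$. We omit the subscript when $b$ is fixed. For continuous nonincreasing $w:[0,1)\to(0,\infty)$, define
$$\mathcal Q_b(w)=\frac12\,\zeta(0)w(0)+\frac12\int_0^1\Big(\xi''w+\frac1w\Big)\,dq .$$
Let $\mathsf A_b$ be the infimum of $\mathcal Q_b$ over all such $w$, and $\mathsf O_b$ its infimum over the concave ones. This pair of variational problems comes from [4, 10]. Finally, let
$$\mathsf{ALG}=\sup_{b\in\mathcal B}\big[\lambda_0(2\Phi(b)-1)+\mathsf A_b\big],\qquad \mathsf{OPT}=\sup_{b\in\mathcal B}\big[\lambda_0(2\Phi(b)-1)+\mathsf O_b\big].$$

Write $y=y(q)=b^2(1-q)/(1+q)$. Then $\xi''=\xi'\,(q+y)/(1-q^2)$, and
$$L(q)\triangleq\frac{q\xi''(q)-\xi'(q)}{\xi'(0)}=\frac{(qy+2q^2-1)\,e^{b^2q/(1+q)}}{(1-q^2)^{3/2}} .$$
Since $\xi'''>0$ on $(0,1)$, the function $L$ increases strictly from $-1$ to $\infty$. Let $q_*$ solve $L(q_*)=\lambda^2$. Equivalently, $\zeta(q_*)=q_*\xi''(q_*)$.

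**Proposition 2.2.** *The following statements hold.*

(a) *The unique minimizer defining $\mathsf A_b$ is $w_*(q)=\xi''(\max(q,q_*))^{-1/2}$, and*
$$\mathsf A_b=q_*\sqrt{\xi''(q_*)}+\int_{q_*}^1\sqrt{\xi''(q)}\,dq .$$

(b) *Both values are continuous in $b$, and $2\varphi(b)\sqrt{1+\lambda^2}\le\mathsf A_b\le\mathsf O_b\le e^{-b^2/4}\mathsf O_0<\infty$.*

(c) *$\mathsf A_b=\mathsf O_b$ if and only if $(\xi'')^{-1/2}$ is concave on $[q_*,1)$.*

*Proof.* (a) The convex function $\zeta$ lies above its tangent $q\mapsto q\xi''(q_*)$ at $q_*$. A nonincreasing $w$ is a mixture of indicators of intervals starting at $0$. Hence
$$\zeta(0)w(0)+\int_0^{q_*}\xi''w\ \ge\ \xi''(q_*)\int_0^{q_*}w,$$
with equality if $w$ is constant on $[0,q_*]$. It follows that $\mathcal Q_b(w)\ge\frac12\int(w/w_*^2+1/w)\ge\int1/w_*$. Equality holds throughout exactly when $w=w_*$.

(b) The first bound follows from $2\mathcal Q_b(w)\ge\zeta(0)w(0)+1/w(0)$. Finiteness follows by taking $w=(1-q)^{3/4}$. By the mixture representation, $\zeta_{b'}\le c\,\zeta_b$ implies $\mathcal Q_{b'}(w/\sqrt c)\le\sqrt c\,\mathcal Q_b(w)$. Apply this to $\zeta_b\le e^{-b^2/2}\zeta_0$ and to $\zeta_{b'}\le e^{|b^2-b'^2|}\zeta_b$.

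(c) Along a minimizing sequence for $\mathsf O_b$, the values $w(0)$ are bounded. By Helly's theorem and Fatou's lemma, the infimum is attained. By (a), it equals $\mathsf A_b$ exactly when $w_*$ is concave. ∎

Condition (c) can be decided in closed form. Define
$$R(q)=y^4+4qy^3+6q^2y^2-12(1+q-q^2)y+3-6q^2,$$
$$\Theta(q)=1-2q^2-12q^3-7q^4+12q^5-4q^6 .$$
On $(0,1)$ we have $\Theta'<0$, because $60q^4\le36q^2+28q^3$. So $\Theta$ has a unique root $q_c\approx0.37858$ there. Put
$$b_c=\Big[\frac{(1-2q_c^2)(1+q_c)}{q_c(1-q_c)}\Big]^{1/2}\approx2.0445,\qquad\text{so that}\quad\Phi(-b_c)\approx0.02045 .$$

**Theorem 2.3.** *If $|b|\le b_c$, then $\mathsf A_b=\mathsf O_b$ for every $\lambda\ge0$. If $|b|>b_c$, then $R$ has a unique root $q_b\in(0,1)$ with $y(q_b)>1$, and*
$$\mathsf A_b=\mathsf O_b\iff\lambda\ge\lambda_c(b)\triangleq\sqrt{L(q_b)} .$$
*Here $\lambda_c(b)>0$, and $\lambda_c(b)\to\infty$ as $|b|\to\infty$.*

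*Proof.* Differentiation, using $y'=-2y/(1-q^2)$, gives
$$\big((\xi'')^{-1/2}\big)''=\frac{(\xi'')^{-1/2}\,R}{4(1-q^2)^2(q+y)^2}.$$
We must therefore decide whether $R\le0$ on $[q_*,1)$. Let $q^0\le q_*$ be the root of $L$. On $[q^0,1)$ we have $3-6q^2\le3qy$.

Suppose first that $q\ge q^0$ and $y\le1$. If $q^2\le1/2$, then $R\le y(18q^2-5q-11)$. If $q^2\ge1/2$, then $R\le y(18q^2-8q-11)$. In both cases $R\le-y\le0$.

Suppose next that $y\ge1$. We have
$$
\begin{aligned}
-\tfrac12(1-q^2)(1-q)^2\frac{d}{dq}\frac{R}{(1-q)^2}
={}&(3-q)y^4+(8q-2-2q^2)y^3-6q(1-q)y^2\\
&+6(1+q^2)y+3(2q^2+q-1).
\end{aligned}
$$
The first two terms sum to at least $6qy^2$, and the last two sum to at least $3$. Thus $R/(1-q)^2$ is strictly decreasing where $y\ge1$.

Since $y$ is nonincreasing, there are two cases. If $R(q^0)\le0$, then $R\le0$ on all of $[q^0,1)$. Otherwise $R$ is positive on $[q^0,q_b)$ and nonpositive on $[q_b,1)$, for a unique root $q_b>q^0$ with $y(q_b)>1$. In that case the condition is $q_*\ge q_b$, that is, $\lambda^2\ge L(q_b)>0$.

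At $q=q^0$ we have $y=(1-2q^2)/q$, and substitution gives $R=y\,\Theta(q)/q^3$. The root $q^0$ equals $1/\sqrt2$ at $b=0$. It decreases strictly in $|b|$, because $qy+2q^2-1$ increases in $b^2$, and it equals $q_c$ at $|b|=b_c$. Hence $R(q^0)\le0$ exactly when $|b|\le b_c$.

Finally, for large $|b|$ both $R(1/2)$ and $L(1/2)$ are positive. Then $q_b>1/2$, and $\lambda_c(b)^2\ge L(1/2)\to\infty$. ∎

### 2.3. The main result and illustrative examples

**Theorem 2.4.** *Assume* (A1) *and* (A2).

(a) *The global maximum $\sup_{\|\beta\|=1,\,b\in\mathcal B}\mathcal G_N(\beta,b)$ converges in probability to $\mathsf{OPT}$.*

(b) *One convex program followed by $O(Np\log N)$ operations yields a rule with $\mathcal G_N\ge\mathsf{ALG}-o_P(1)$, without knowledge of $m$, $h$ or the law of $\varepsilon$. For every $\kappa>0$, a version with a fixed number of iterations, tuned to $(\kappa,\lambda_0,\lambda)$, is stable and attains $\mathsf{ALG}-\kappa-o_P(1)$.*

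(c) *Every stable procedure satisfies $\mathcal G_N(\hat\beta,\hat b)\le\mathsf{ALG}+o_P(1)$.*

The three parts are proved in Sections 3, 4 and 5.

**Example 2.5 (Prescribed treated fraction).** Let $\mathcal B=\{b\}$. If $0.0205\le\Phi(b)\le0.9795$, the algorithm is asymptotically globally optimal for all $\lambda_0$ and $\lambda$. If $|b|>b_c$, this remains true for $\lambda\ge\lambda_c(b)$. For $\lambda<\lambda_c(b)$, every stable procedure misses the maximum by at least $\mathsf O_b-\mathsf A_b>0$ in the limit.

**Example 2.6 (Unconstrained rules).** Let $\mathcal B=\mathbb R$. Both phases occur.

Suppose that $|\lambda_0|\le\frac12\sqrt{1+\lambda^2}$. By Proposition 2.2(b), an intercept with $|b|>b_c>2$ has value at most $|\lambda_0|+e^{-1}\mathsf O_0$. This is at most $\mathsf O_0$, since $(1-e^{-1})\sqrt{2/\pi}>1/2$. Hence $\mathsf{ALG}=\mathsf{OPT}$. This covers every contrast $h$ whose absolute mean is at most half its standard deviation, and one half is the ratio used in [16].

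Conversely, fix $\lambda$ and let $\lambda_0>0$. Since $\varphi(b)/\Phi(-b)\to\infty$, Proposition 2.2(b) gives $\mathsf{ALG}>\lambda_0$. The supremum defining $\mathsf{ALG}$ is therefore attained at a finite $b$, which satisfies $2\lambda_0\Phi(-b)\le\mathsf O_0$. For large $\lambda_0$ this forces $b>b_c$ and $\lambda<\lambda_c(b)$, so $\mathsf{ALG}<\mathsf{OPT}$. The obstruction thus appears when one treatment is much better on average and the optimizer searches for a small exceptional subgroup.

**Example 2.7 (No treatment effect).** Let $\lambda_0=\lambda=0$ and $\mathcal B=\mathbb R$. The best intercept is $0$, and $q_*=1/\sqrt2$. The substitution $t^4=(1-q^2)/q^2$ gives
$$\mathsf{OPT}=\mathsf{ALG}=\sqrt{\frac2\pi}\Big(1+2\int_0^1\frac{dt}{1+t^4}\Big)\approx2.181 .$$

## 3. The Empirical IDR Optimization Problem

The problem has two difficult features: the rule is coupled with the allocation, and the objective is discontinuous. We treat them in turn. The letters $c,C$ denote positive constants that do not depend on $N$ or $p$. For the entropy bounds on Vapnik–Chervonenkis (VC) classes used below, see [20].

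Put $\varepsilon^*=\varepsilon-\eta^*$ and $Y=A\,u(\varepsilon^*)/\sigma$. Then $Y$ is symmetric, has variance one, and is independent of $X$. For a standard normal $g$, let
$$F_{q,b}(z)=\mathbb E\operatorname{sign}(z+b+\sqrt{1-q}\,g),\qquad \psi_{q,b}=F_{q,b}'\quad(q<1).$$
For $\|x\|\le1$ and $0\le t\le1$, define
$$H_t(x,b)=\frac1{\sqrt{Np}}\sum_{i\le Nt}Y_i\,F_{\|x\|^2,b}(x^TX_i),$$
$$\mathcal H(x,b)=H_1(x,b)+\lambda_0(2\Phi(b)-1)+2\varphi(b)\,\theta^Tx/\sigma .$$
For fixed $b$, the covariance of $H_t$ is $(\lfloor Nt\rfloor/N)\,\xi_b(x^Tx')/p$. Let $\Gamma_t$ be the centered Gaussian field with covariance $t\,\xi_b(x^Tx')/p$ and independent increments in $t$.

### 3.1. Elimination of the allocation

Let $\tilde\alpha$ maximize $M_N^0$, and put $\tilde Y=A\,u(\mathcal Z-\tilde\alpha(X))$.

**Lemma 3.1.** *With probability tending to one, all the suprema over $\alpha$ are attained. Uniformly in $(\beta,b)$,*
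$$\mathcal G_N(\beta,b)=\mathcal H(\beta,b)+o_P(1)=(\sigma\delta)^{-1}P_N[\tilde Y d_{\beta,b}]+o_P(1).$$
*For fixed $\psi=\psi_{q,b}$, uniformly in $\|x\|\le1$ and in Euclidean norm,*
$$\delta^{-1}P_N\big[(\tilde Y-\sigma Y)\,\psi(x^TX)X\big]=P\big[h\,\psi(x^TX)X\big]+o_P(1).\tag{3.1}$$

*Proof.* Write $\alpha=m+\eta^*+a$, and let $\|a\|$ be the $L^2$ norm of the affine function $a$. Put
$$D_a=A\big[u(\varepsilon^*+\delta Ah-a)-u(\varepsilon^*)\big],\qquad \rho=\delta^{3/4}.$$
Let $f$ range over the function $A$, the rules $d_{\beta,b}$, and the functions $\psi(x^TX)\,v^TX$ with $\|x\|,\|v\|\le1$. We claim that
$$\sup_{\|a\|\le\rho,\ f}|(P_N-P)D_af|=o_P(\rho^2).\tag{3.2}$$

Let $\Lambda=\log(1/\delta)$. The quantity $\{P_N(|v^TX|-\Lambda)_+^2\}^{1/2}$ has mean $O(\delta)$ and is $N^{-1/2}$-Lipschitz in the data matrix, whose operator norm is $O_P(\sqrt N)$. Gaussian concentration on a $\delta$-net shows that it is $O_P(\delta\Lambda)$ uniformly in $\|v\|\le1$.

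Now clip at $\pm\Lambda$ the linear parts of $a/\rho$ and $\delta h/\rho$, and the factor $v^TX$. By Cauchy–Schwarz, this changes the left side of (3.2) by $O_P(\rho\delta\Lambda)$. The clipped class is bounded by $C\rho\Lambda^2$. It is built from bounded VC classes of dimension $O(p)$ by Lipschitz maps and products, so its empirical process is $O_P(\rho\Lambda^2\delta)$. This proves (3.2).

By (A2), the convex function $\gamma(z)=z-\mathbb Eu(\varepsilon^*+z)+\mathbb Eu(\varepsilon^*)$ satisfies $c\min(z^2,|z|)\le\gamma(z)\le Cz^2$. Hence its slopes at $z$ are $O(|z|)$. Averaging over $A$ and $\varepsilon$ gives
$$\mathbb E[D_a\mid X]=\delta h+O\big(\delta|h|(|a|+\delta|h|)\big),\tag{3.3}$$
$$\mathbb E[a+AD_a\mid X]=-\tfrac12\big[\gamma(\delta h-a)+\gamma(-\delta h-a)\big].$$
Consequently, for $\|a\|\le\rho$, the mean $P[a+AD_a]$ lies between $-C(\|a\|^2+\delta^2)$ and $-c\|a\|^2$.

Use $2\,\mathbb I(A=d)=1+Ad$, (3.2), (3.3) and $(P_N-P)a=O_P(\rho\delta)$. Uniformly in $d$ and $\|a\|\le\rho$,
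$$M_N(d,\alpha)=P_N[m+\eta^*+u(\varepsilon^*)]+P[a+AD_a]+\sigma P_N[Yd]+\delta P[hd]+o_P(\rho^2).$$
The same expansion holds for $M_N^0$ without the two terms involving $d$. With probability tending to one, each of these concave functions of $a$ is smaller on the sphere $\|a\|=\rho$ than at $0$. Its maximizers therefore exist and lie inside the sphere.

The assertions follow from $\rho^2=o(\delta)$, from (3.2) and (3.3), and from $P[h\,d_{\beta,b}]=\theta_0(2\Phi(b)-1)+2\varphi(b)\theta^T\beta$. ∎

### 3.2. Gaussian comparison and the global value

**Lemma 3.2.** *There is a function $\omega$ with $\omega(0+)=0$ such that, for every $t$,*
$$\limsup_N\ \mathbb E\sup\big\{|H_t(x,b)-H_t(x',b')|:\ \|x-x'\|+|\Phi(b)-\Phi(b')|\le r\big\}\le\omega(r).$$
*The same bound holds for $\Gamma_t$ at each fixed $b$.*

*Proof.* Append an independent standard normal coordinate to each $X_i$, and the coordinate $\sqrt{1-\|x\|^2}$ to $x$. Then $H_t$ is a conditional expectation of the corresponding process of sign functions in dimension $p+1$. By Jensen's inequality it suffices to bound that process.

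Two admissible sign functions are at squared $L^2$ distance at most $C\sqrt r$. Since $p/N\to0$, the uniform law of large numbers gives the same bound, up to $o_P(1)$, under the empirical measure weighted by $Y_i^2$. Condition on everything except the signs $A_i$. Dudley's inequality and the VC entropy bound then give, in the limit, $C\int_0^{Cr^{1/4}}\sqrt{\log(C/s)}\,ds$. For $\Gamma_t$, apply Dudley's inequality directly. ∎

**Lemma 3.3.** *Let $W(s)=(Np)^{-1/2}\sum_iY_if_i(s,X_i)$ be a sum over at most $CN$ independent copies of $(X,Y)$, with $|f_i|\le C$. Let $\mu$ be a bounded deterministic function. Then $\sup(\mu+W)$ has variance $O(1/p)$. If $s$ ranges over at most $e^{Cp}$ points, and $\Gamma$ is centered Gaussian with the covariance of $W$, then*
$$\max(\mu+W)=\mathbb E\max(\mu+\Gamma)+o_P(1).$$

*Proof.* The variance bound is the Efron–Stein inequality.

Replace the maximum by $(Tp)^{-1}\log\sum_se^{Tp(\mu(s)+W(s))}$, at a cost of at most $C/T$. The third derivative of this expression in $Y_i$ is $O(T^2p^2(Np)^{-3/2})$. Lindeberg's replacement of the $Y_i$ by standard normals therefore changes its mean by $O(T^2\delta)$. Take $T=\delta^{-1/3}$.

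Given the $X_i$, the new process is Gaussian. By Hoeffding's inequality, the largest difference $D$ between its increment variances and those of $\Gamma$ has mean $O(\delta/p)$. For Gaussian vectors of length $n$ with equal means, the expected maxima differ by at most $\sqrt{D\log n}$ [3]. Here this has mean $O(\sqrt\delta)$. ∎

We use Theorem 1 of Chen and Sen [4], written in terms of their function $L-\int_0^q\alpha$. Let $\chi$ be a nonzero polynomial with nonnegative coefficients and no constant or linear term. Let $\Gamma$ be centered Gaussian with covariance $\chi(x^Tx')/p$, and let $\mathsf h\ge0$. Then
$$\lim_p\ \mathbb E\max_{\|x\|=1}\,[\Gamma(x)+\mathsf h\,x_1]=\min_w\ \frac12\Big[\mathsf h^2w(0)+\int_0^1\Big(\chi''w+\frac1w\Big)\Big].\tag{3.4}$$
The minimum is over continuous, concave, nonincreasing, positive $w$ on $[0,1]$.

*Proof of Theorem 2.4(a).* By Lemmas 3.1–3.3, applied on nets, it suffices to show for each fixed $b$ that
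$$\mathbb E\max_{\|x\|=1}\big[\Gamma_1(x)+2\varphi(b)\theta^Tx/\sigma\big]\to\mathsf O_b .$$
Split $\Gamma_1$ into independent fields according to the Taylor series of $\xi$. The constant term contributes nothing to the mean. The linear term and the drift combine into a linear function whose norm tends to $\sqrt{\zeta(0)}$. By rotation invariance, (3.4) applies to the terms of degree at most $k$, with $\mathsf h^2=\zeta(0)$.

The terms of degree above $k$ have variance $o_k(1)/p$, and their increments are dominated by those of $\Gamma_1$. By Dudley's inequality they contribute $o_k(1)$, uniformly in $p$.

It remains to show that the truncated minima in (3.4) tend to $\mathsf O_b$. They are at most $\mathsf O_b$: insert $w+s$, with $w$ optimal for $\mathsf O_b$, and let $s\downarrow0$. Their minimizers are thus uniformly bounded. Helly's theorem and Fatou's lemma give the reverse inequality in the limit. ∎

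## 4. Solving the Empirical Problem by Orthogonal Gradient Steps

The algorithm moves from the center of the unit ball to the sphere in mutually orthogonal steps. It reduces the smoothing of the sign function as it goes.

---

**Initialization.** Given are $b\in\mathcal B$ and a schedule $0=q_0<q_1<\dots<q_K<1$. Maximize the concave function $M_N^0$ to obtain $\tilde\alpha$ and the weights $\tilde Y_i$. Set $x^0=0$.

**Step 1.** For $k=0,\dots,K-1$, project
$$\sum_{i=1}^N\tilde Y_i\,\psi_{q_k,b}(X_i^Tx^k)\,X_i$$
onto the orthogonal complement of $v^1,\dots,v^k$, and normalize it to a unit vector $v^{k+1}$. Set $x^{k+1}=x^k+\sqrt{q_{k+1}-q_k}\;v^{k+1}$.

**Step 2.** Return $\hat\beta=x^K/\sqrt{q_K}$, $\hat b=b$ and $\tilde\alpha$.

---

For a piecewise linear utility, the initialization is a linear program. To analyze Step 1, fix $\psi=\psi_{q,b}$. For a deterministic index set $I$ with $|I|\ge cN$, put
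$$G_I(x)=(Np)^{-1/2}\sum_{i\in I}Y_i\,\psi(x^TX_i)X_i .$$

**Lemma 4.1.** *Uniformly over the unit ball, with $C$ depending only on $\psi$,*
$$\|G_I(x)\|\le C\sqrt{|I|/N}+o_P(1),\qquad\|G_I(x)-G_I(x')\|\le C\|x-x'\|^{1/2}+o_P(1).$$

*Proof.* Since $\mathbb EY^4<\infty$, there are $o_P(p)$ indices with $|Y_i|>\delta^{-1/2}$. Their weights have Euclidean norm $o_P(\sqrt N)$, and their covariates form a matrix of norm $O_P(\sqrt p)$. They therefore contribute $o_P(1)$.

For the remaining indices, condition on the $|Y_i|$ and consider $v^TG_I(x)$. Between two pairs $(x,v)$ at distance $r$, the increment of $\psi(x^TX)v^TX$ has subexponential norm $O(r)$. By Bernstein's inequality, the increment of the process exceeds
$$Cr\,(Np)^{-1/2}\Big[\Big(s\sum_{i\in I}Y_i^2\Big)^{1/2}+s\,\delta^{-1/2}\Big]$$
with probability at most $2e^{-s}$. Chain over $2^{-l}$-nets with $s=Cp(l+1)$. With probability tending to one, every increment is then at most $C\sqrt r\,(\sqrt{|I|/N}+\sqrt\delta)$. Both claims follow, since the process vanishes at $v=0$. ∎

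**Theorem 4.2.** *For fixed $b$ and a fixed schedule, the algorithm is stable. With the convention $\zeta(q_{-1})=0$,*
$$\mathcal H(x^K,b)\ \xrightarrow{P}\ \lambda_0(2\Phi(b)-1)+\sum_{k<K}\sqrt{(q_{k+1}-q_k)\big(\zeta(q_k)-\zeta(q_{k-1})\big)} .\tag{4.1}$$

*Proof.* Write $\psi_k=\psi_{q_k,b}$, and let $G^k$ be the map of Lemma 4.1 for $\psi_k$ and the full sample. If $\|x\|^2=q_k$, Gaussian integration by parts shows that $P[h\,\psi_k(x^TX)X]$ equals $2\varphi(b)\theta$ plus a multiple of $x$. The projection in Step 1 removes that multiple. By (3.1), the algorithm is therefore a uniform $o_P(1)$ perturbation of the recursion driven by
$$G^k(x)+2\varphi(b)\theta/\sigma .\tag{4.2}$$

*A reference recursion.* By rotation invariance, we may take $\theta/\sigma=\lambda X_0/\|X_0\|$ in (4.2), with $X_0$ an independent standard Gaussian vector. Replacing $\|X_0\|$ by $\sqrt p$ is another $o_P(1)$ perturbation. Let $\mathbf X$ have rows $X_0,\dots,X_N$. The resulting recursion is driven by $\mathbf X^T\mathbf a_k/\sqrt{Np}$, where
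$$\mathbf a_{k,0}=2\varphi(b)\lambda\sqrt N,\qquad\mathbf a_{k,i}=Y_i\,\psi_k(X_i^Tx^k)\quad(i\ge1).$$

We analyze it by Gaussian conditioning, as in [2]. Let $\mathbf e_0,\mathbf e_1,\dots$ be the Gram–Schmidt orthonormalization of $\mathbf a_0,\mathbf a_1,\dots$. Before iteration $k$, reveal the $Y_i$, the vectors $\mathbf X^T\mathbf e_l$ for $l<k$, and the vectors $\mathbf Xv^l$ for $l\le k$. The block of $\mathbf X$ orthogonal to these directions on both sides is still standard Gaussian.

For $l<k$, the vector $\mathbf X^T\mathbf e_l$ lies in the span of $v^1,\dots,v^k$. Hence $v^{k+1}$ is the normalized projection of $\mathbf X^T\mathbf e_k$, and this projection has length $\sqrt p+O_P(1)$. The vector $\mathbf Xv^{k+1}$ has that length as its component along $\mathbf e_k$. It vanishes along $\mathbf e_l$ for $l<k$, and is standard Gaussian in the remaining directions. Thus, with an error measured in Euclidean norm,
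$$\mathbf Xv^{k+1}=\sqrt p\;\mathbf e_k+\mathbf g_{k+1}+O_P(1),\tag{4.3}$$
where the $\mathbf g_k$ are independent standard Gaussian vectors, independent of the $Y_i$.

Put $\mathbf B_k=\sum_{1\le l\le k}\sqrt{q_l-q_{l-1}}\,\mathbf g_l$. Define $\bar{\mathbf a}_k$ like $\mathbf a_k$, with $\mathbf B_k$ in place of $\mathbf Xx^k$. By (4.3), $\|\mathbf Xx^k-\mathbf B_k\|=O_P(\sqrt p)$. Splitting the weights at $|Y_i|=\delta^{-1/2}$ gives $\|\mathbf a_k-\bar{\mathbf a}_k\|=o_P(\sqrt N)$.

The sequence $\psi_k(\mathbf B_{k,i})$ is a martingale with second moments $\xi'(q_k)$. The law of large numbers therefore gives $\bar{\mathbf a}_k^T\bar{\mathbf a}_l/N\to\zeta(q_l)$ for $l\le k$. Consequently, with $\bar{\mathbf a}_{-1}=0$,
$$\mathbf e_k=\frac{\bar{\mathbf a}_k-\bar{\mathbf a}_{k-1}}{\sqrt{N(\zeta(q_k)-\zeta(q_{k-1}))}}+o_P(1).$$
The vector normalized in iteration $k$ has length tending to $\sqrt{\zeta(q_k)-\zeta(q_{k-1})}>0$.

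Now expand $F_{q_K,b}(X_i^Tx^K)$ around $\mathbf B_{K,i}$. The zeroth-order terms $Y_iF_{q_K,b}(\mathbf B_{K,i})$ sum to $O_P(\sqrt N)$. With the same splitting of the weights, the remainders sum to $O_P(\delta^{-1/2}p)+o_P(\sqrt{Np})=o_P(\sqrt{Np})$. Row $0$ accounts for the drift, so
$$\mathcal H(x^K,b)=\lambda_0(2\Phi(b)-1)+\frac{\bar{\mathbf a}_K^T(\mathbf Xx^K-\mathbf B_K)}{\sqrt{Np}}+o_P(1).$$
Substituting (4.3) proves (4.1) for the reference recursion.

*Perturbations.* The number of iterations is fixed, the normalizing lengths have positive limits, and Lemma 4.1 gives a uniform modulus of continuity. By induction, perturbing the driving maps uniformly by $\nu$ moves $x^K$ by at most $\omega_1(\nu)+o_P(1)$, where $\omega_1(0+)=0$. With Lemma 3.2, this transfers (4.1) to the algorithm.

For stability, let $\hat\beta_{-j}$ be the output of the recursion (4.2) with fold $j$ omitted from the sum. By Lemma 4.1, each of these $J$ perturbations has size at most $CJ^{-1/2}+o_P(1)$. Taking $J$ large verifies Definition 2.1. ∎

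*Proof of Theorem 2.4(b).* Choose $b$ nearly optimal for $\mathsf{ALG}$, and begin the schedule with $q_{k+1}=\zeta(q_k)/\xi''(q_*)$. These points increase to $q_*$, because $\zeta$ is increasing, strictly convex, and tangent to $q\mapsto q\xi''(q_*)$ at $q_*$. The first $k$ terms of the sum in (4.1) add up to $q_k\sqrt{\xi''(q_*)}$.

Continue with a fine uniform mesh ending close to $1$. The remaining terms are at least a Riemann sum approximating $\int_{q_*}^1\sqrt{\xi''}$. By Lemma 3.2, the rescaling in Step 2 costs arbitrarily little. Lemma 3.1 and Proposition 2.2(a) now give the second assertion.

For the first, enumerate the pairs consisting of a rational schedule and an intercept from a countable dense subset of $\mathcal B$. Run them in order until $\lceil\log N\rceil$ iterations have been used. Return the completed run with the largest $P_N[\tilde Yd]$. Every fixed pair is eventually included, the limit (4.1) is continuous in the pair, and Lemma 3.1 justifies the selection. ∎

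## 5. A Barrier for Stable Algorithms

We reveal the folds one at a time. We shall show that a stable procedure builds its output from short orthogonal increments, each nearly orthogonal to any bounded-dimensional subspace chosen from the earlier folds. The next lemma bounds the gain from one such increment.

Let $\mathcal F_t$ be generated by the seed and the first $\lfloor Nt\rfloor$ observations. Put
$$\Psi_b(q,q';t,t')=\sqrt{(q'-q)\big(t'\xi_b'(q')-t\,\xi_b'(q)\big)} .$$

**Lemma 5.1.** *Fix $b$, $0\le t<t'\le1$, $0\le q\le q'<1$ and $\nu>0$. There is an integer $k$ with the following property. For every $\mathcal F_t$-measurable $x$ with $\|x\|^2=q$, there is a subspace $\mathcal E\ni x$ of dimension at most $k+1$, determined by $\mathcal F_t$ and independent auxiliary randomness, such that*
$$\sup_{\Delta\perp\mathcal E,\ \|\Delta\|^2=q'-q}\big[H_{t'}(x+\Delta,b)-H_t(x,b)\big]\le\Psi_b(q,q';t,t')+\nu+o_P(1).$$

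*Proof.* Suppress $b$, write $\Psi$ for the first term on the right, and put $s=q'-q$. For $l\le k$, form $H_{t'}^{(l)}$ by keeping the first $\lfloor Nt\rfloor$ observations and drawing the later ones afresh. Define
$$T_N=\sup\ \frac1k\sum_{l\le k}\big[H^{(l)}_{t'}(z+\Delta_l)-H_t(z)\big].$$
The supremum is over all mutually orthogonal $z,\Delta_1,\dots,\Delta_k$ with $\|z\|^2=q$ and $\|\Delta_l\|^2=s$. We first show that $T_N\le\Psi+\nu+o_P(1)$ for large $k$. By Lemmas 3.2 and 3.3, it suffices to bound the mean of its Gaussian counterpart.

Fix $z$. For $\Delta\perp z$, the field $\Gamma_t(z+\Delta)-\Gamma_t(z)$ has covariance $t[\xi(q+\Delta^T\Delta')-\xi(q)]/p$. Split off its linear part. That part enters the average only through $k^{-1}\sum_l\Delta_l$, so it contributes at most $\sqrt{t\xi'(q)s/k}$ in expectation.

What remains of each summand has covariance $\chi(\Delta^T\Delta')/p$, where
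$$\chi(r)=t'\xi(q+r)-t\,\xi(q)-t\,\xi'(q)\,r .$$
This series has nonnegative coefficients, so $\chi(s)-\chi(r)\le\chi'(s)(s-r)$ for $|r|\le s$. By Sudakov–Fernique comparison with a linear field, its expected supremum is at most $\sqrt{s\chi'(s)}=\Psi$.

Next let $z$ vary. By orthogonality, the $k$ summands are uncorrelated, so their average has variance at most $1/(kp)$. Apply Gaussian concentration on an $r$-net of directions of $z$, and move a general configuration to the net by a rotation within $r$ of the identity. The Gaussian counterpart of $T_N$ then has limiting mean at most
$$\Psi+Ck^{-1/2}+\sqrt{2\log(3/r)/k}+2\omega(r).$$
Choosing $r$ small and then $k$ large proves the bound on $T_N$.

Now start from $\mathcal E_0=\operatorname{span}(x)$. Let $Z_l$ be the maximum of $H_{t'}^{(l)}(x+\Delta)-H_t(x)$ over $\Delta\perp\mathcal E_{l-1}$ with $\|\Delta\|^2=s$. Obtain $\mathcal E_l$ by adjoining a maximizer to $\mathcal E_{l-1}$, and put $\mathcal E=\mathcal E_k$.

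Let $Z_l'$ be the same maximum computed with the actual observations. Given $\mathcal F_t$ and $\mathcal E_{l-1}$, the variables $Z_l$ and $Z_l'$ have the same law, with variance $O(1/p)$ by Lemma 3.3. The supremum in the lemma is therefore at most
$$\min_lZ_l'\le\frac1k\sum_lZ_l+o_P(1)\le T_N+o_P(1).\qquad∎$$

*Proof of Theorem 2.4(c).* We may work along an arbitrary subsequence and extract further ones.

*Step 1: truncation.* Replace $\hat\beta$ by $\bar x=\sqrt{\bar q}\,\hat\beta$, and project $\hat b$ onto $\mathcal B\cap[-\bar b,\bar b]$. By Lemma 3.2, the change in $\mathcal H$ is arbitrarily small when $\bar q<1$ is close to $1$ and $\bar b$ is large. By Lemma 3.1, it suffices to bound $\mathcal H(\bar x,\hat b)$ for fixed $\bar q$ and $\bar b$.

Fix $\kappa\in(0,1)$, and take $J$ and $\hat\beta_{-j}$ from Definition 2.1. Projecting onto the ball, we may assume $\|\hat\beta_{-j}\|\le1$. Put $t_j=j/J$ and $\hat\beta_{-(J+1)}=0$. Fix $\nu\in(0,\kappa)$.

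*Step 2: adapted subspaces.* For $0\le j\le J$, let
$$S_j=\mathbb E\big[\hat\beta\hat\beta^T+\hat\beta_{-(j+1)}\hat\beta_{-(j+1)}^T\ \big|\ \mathcal F_{t_j}\big].$$
This matrix has trace at most $2$. Pass to a subsequence along which
$$\mu(\tau)=\lim_N\sum_j\mathbb E\operatorname{tr}\big[S_j\,\mathbb I(S_j\ge\tau)\big]$$
exists for all rational $\tau\in(0,1)$. Here $\mathbb I(S_j\ge\tau)$ is a spectral projection. The function $\mu$ is monotone and bounded, so we can fix $\tau$ with $\mu(0+)-\mu(\tau)\le\nu^3$.

Let $\Pi_j$ project onto the span of $\theta$ and the eigenvectors of $S_0,\dots,S_j$ with eigenvalue at least $\tau$. These projections are adapted and increasing. Their ranks are bounded independently of $N$, and $\Pi_J\hat\beta=\hat\beta$.

Let $v$ be $\hat\beta$ or $\hat\beta_{-(j+1)}$. Let $Q$ be a random projection of bounded rank that is conditionally independent of $v$ given $\mathcal F_{t_j}$. For every rational $\tau'\in(0,\tau)$,
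$$\mathbb E\|Q(I-\Pi_j)v\|^2\le\mathbb E\operatorname{tr}\big[S_j\,\mathbb I(\tau'\le S_j<\tau)\big]+\tau'\,\mathbb E\operatorname{rank}Q .$$
Let $N\to\infty$ and then $\tau'\downarrow0$. Markov's inequality gives
$$\limsup_N\ \mathbb P\big(\|Q(I-\Pi_j)v\|>\nu\big)\le\nu .\tag{5.1}$$

*Step 3: the increments are short.* Put $x_j=\Pi_j\bar x$ and $q_j=\|x_j\|^2$. Given $\mathcal F_{t_j}$, the projection $\Pi_{j+1}-\Pi_j$ depends only on fold $j+1$, which $\hat\beta_{-(j+1)}$ does not use. So (5.1) applies to this pair. Together with stability, it gives
$$q_{j+1}-q_j=\|x_{j+1}-x_j\|^2\le(\kappa+\nu)^2\le4\kappa\qquad(0\le j<J),\tag{5.2}$$
outside an event of probability at most $\kappa+J\nu+o(1)$.

*Step 4: the gain of each increment.* Fix $j<J$. The range of $\Pi_j$ lies in the image of a fixed Euclidean space under an $\mathcal F_{t_j}$-measurable isometry. Hence the possible triples $(x_j,\|x_{j+1}-x_j\|,\hat b)$ have an $\mathcal F_{t_j}$-measurable $\nu$-net of bounded size, with deterministic norms and intercepts.

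Apply Lemma 5.1 to each point of this net, with $t=t_j$ and $t'=t_{j+1}$. Let $Q$ project onto the sum of the resulting subspaces. It has bounded rank, and it is conditionally independent of $\hat\beta$ given either $\mathcal F_{t_j}$ or $\mathcal F_{t_{j+1}}$. Since
$$x_{j+1}-x_j=(I-\Pi_j)\bar x-(I-\Pi_{j+1})\bar x,$$
two applications of (5.1) give $\|Q(x_{j+1}-x_j)\|\le2\nu$, outside an event of probability at most $2\nu+o(1)$.

The actual increment is then within $O(\nu)$ of one covered by Lemma 5.1. By Lemma 3.2 and the uniform continuity of $\Psi$,
$$H_{t_{j+1}}(x_{j+1},\hat b)-H_{t_j}(x_j,\hat b)\le\Psi_{\hat b}(q_j,q_{j+1};t_j,t_{j+1})+r_j .\tag{5.3}$$
The errors $r_j$ tend to zero in probability as $N\to\infty$ and then $\nu\downarrow0$, with $J$ fixed.

*Step 5: summation.* Evaluate $\xi$, $\zeta$ and $w_*$ at $b=\hat b$. Put $q_{-1}=z_{-1}=0$ and $z_j=\lambda^2\xi'(0)+t_j\xi'(q_j)$. Since $\theta$ lies in the range of $\Pi_0$, the drift satisfies $2\varphi(\hat b)\theta^T\bar x/\sigma\le\sqrt{q_0z_0}$. Summing (5.3), and using $H_0=0$, gives
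$$\mathcal H(\bar x,\hat b)\le\lambda_0(2\Phi(\hat b)-1)+\sum_{j=0}^J\sqrt{(q_j-q_{j-1})(z_j-z_{j-1})}+\sum_jr_j .$$

Put $w_j=w_*(q_{j-1})$ for $0\le j\le J$, and $w_{J+1}=0$. By the arithmetic–geometric mean inequality and summation by parts, the middle sum is at most
$$\frac12\sum_j\frac{q_j-q_{j-1}}{w_j}+\frac12\sum_j(w_j-w_{j+1})\,z_j .$$
The first sum is at most $\int_0^11/w_*$, because $w_*$ is nonincreasing. For the second, $z_0\le\zeta(0)$, and (5.2) gives $z_j\le\zeta(q_{j-1})+C\kappa$ for $j\ge1$. Here $C$ depends only on $\bar q$, $\bar b$ and $\lambda$. Since $w_*(1-)=0$, the second sum is at most
$$\int_0^1\zeta\,d(-w_*)+C\kappa=\zeta(0)w_*(0)+\int_0^1\xi''w_*+C\kappa .$$

The middle sum is therefore at most $\mathcal Q_{\hat b}(w_*)+C\kappa=\mathsf A_{\hat b}+C\kappa$. Letting $N\to\infty$, then $\nu\downarrow0$, and finally $\kappa\downarrow0$ completes the proof. ∎

**Remark 5.2.** The barrier applies to stable procedures of any running time. It does not exclude unstable polynomial-time algorithms, and we do not claim that the dc algorithm of [16] is stable. Theorem 2.4 concerns the empirical objective, and does not assert that its maximizer has the smallest regret. Non-Gaussian covariates, sparsity penalties and the regime $p\asymp N$ are not covered.

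## References

[1] A. Ben-Tal and M. Teboulle, *An old-new concept of convex risk measures: the optimized certainty equivalent*, Math. Finance, 17 (2007).

[2] E. Bolthausen, *An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model*, Comm. Math. Phys., 325 (2014).

[3] S. Chatterjee, *An error bound in the Sudakov–Fernique inequality*, arXiv:math/0510424.

[4] W.-K. Chen and A. Sen, *Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed p-spin models*, Comm. Math. Phys., 350 (2017).

[5] A. Dembo, A. Montanari and S. Sen, *Extremal cuts of sparse random graphs*, Ann. Probab., 45 (2017).

[6] A. El Alaoui, A. Montanari and M. Sellke, *Optimization of mean-field spin glasses*, Ann. Probab., 49 (2021).

[7] D. Gamarnik, *The overlap gap property: a topological barrier to optimizing over random structures*, Proc. Natl. Acad. Sci. USA, 118 (2021).

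[8] E. Gardner and B. Derrida, *Optimal storage properties of neural network models*, J. Phys. A, 21 (1988).

[9] V. Guruswami and P. Raghavendra, *Hardness of learning halfspaces with noise*, SIAM J. Comput., 39 (2009).

[10] B. Huang and M. Sellke, *Tight Lipschitz hardness for optimizing mean field spin glasses*, Comm. Pure Appl. Math., 78 (2025).

[11] B. Huang and M. Sellke, *Algorithmic threshold for multi-species spherical spin glasses*, arXiv:2303.12172.

[12] T. Kitagawa and A. Tetenov, *Who should be treated? Empirical welfare maximization methods for treatment choice*, Econometrica, 86 (2018).

[13] J. Liu, H. Qin, J. Liu, M. C. Chou and J.-S. Pang, *Offline policy learning with weight clipping and Heaviside composite optimization*, arXiv:2601.12117.

[14] A. Montanari, *Optimization of the Sherrington–Kirkpatrick Hamiltonian*, Proc. IEEE FOCS, 2019.

[15] A. Montanari and K. Zhou, *Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time?*, arXiv:2406.02970.

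[16] Z. Qi, Y. Cui, Y. Liu and J.-S. Pang, *Estimation of individualized decision rules based on an optimized covariate-dependent equivalent of random outcomes*, SIAM J. Optim., 29 (2019).

[17] M. Sellke, *Optimizing mean field spin glasses with external field*, Electron. J. Probab., 29 (2024).

[18] E. Subag, *Following the ground states of full-RSB spherical spin glasses*, Comm. Pure Appl. Math., 74 (2021).

[19] E. Subag, *Free energy landscapes in spherical spin glasses*, Duke Math. J., 173 (2024).

[20] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, 1996.

[21] Y. Zhao, D. Zeng, A. J. Rush and M. R. Kosorok, *Estimating individualized treatment rules using outcome weighted learning*, J. Amer. Statist. Assoc., 107 (2012).

[22] K. Zheng, J. Liu, Y. Wang and J.-S. Pang, *Solving constrained affine Heaviside composite optimization problems by a progressive IP approach*, arXiv:2605.06020.
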